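# Ridgelets and the Ridge Singularities That Preserve Sparsity

Claude

*Autonomous unpublished manuscript*

Candès proved that cutting a compactly supported function $g\in H^s(\mathbb R^d)$ along a hyperplane leaves its ridgelet coefficients in weak-$\ell_p$, $1/p=s/d+1/2$. We determine all ridge singularities with this property. Let $d\ge2$ and $s>0$, and fix a nondegenerate ridgelet system with enough vanishing moments. For a compactly supported profile $h$, we give an explicit one-dimensional condition that is necessary and sufficient for the weak-$\ell_p$ estimate to hold for $h(u\cdot x-b)g(x)$, uniformly in $u$, $b$ and $g$ supported in a fixed cube. The condition also gives the best constant, up to a factor independent of $h$. For instance, every bounded profile in the Besov space $B^\sigma_{\rho,q}$ preserves sparsity if and only if $\sigma\ge\max(s/d,1/\rho)$. A bounded, piecewise constant profile may jump on any compact set of Assouad dimension below $d/(d+2s)$, and this fails at that dimension. When the condition holds and the ridgelets form a frame, thresholding attains the optimal rate $n^{-s/d}$.

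**Key Words and Phrases.** Ridgelets, Sobolev spaces, ridge functions, pointwise multipliers, Besov spaces, nonlinear approximation, sparsity.

**AMS subject classifications:** 41A46, 42C40, 46E35.

## 1 Introduction

### 1.1 Singularities: one hyperplane

Let $d\ge 2$, $s>0$ and $\Omega=[-1,1]^d$. We write $\alpha(f)$ for the sequence of ridgelet coefficients of a function $f$; the ridgelets are described in section 2. If $|\alpha|_{(n)}$ is the $n$th largest modulus in a sequence $\alpha$, its weak-$\ell_p$ quasi-norm is

$$\|\alpha\|_{w\ell_p}=\sup_{n\ge1} n^{1/p}|\alpha|_{(n)}=\sup_{\lambda>0}\lambda\,\#\{\nu:|\alpha_\nu|>\lambda\}^{1/p}.$$

Take $g\in H^s$ supported in $\Omega$, a unit vector $u$ and a real number $b$. Put $f(x)=H(u\cdot x-b)g(x)$, where $H=1_{(0,\infty)}$. The main theorem of Candès [5] is the estimate

$$\|\alpha(f)\|_{w\ell_p}\le C\|g\|_{H^s},\qquad 1/p=s/d+1/2. \tag{1.1}$$

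It follows that $n$ ridgelet coefficients determine $f$ with an $L_2$ error $O(n^{-s/d})$. This rate is already optimal for $g$ alone.

### 1.2 Singularities: general ridge profiles

We replace the step by an arbitrary function of one variable and study

$$f(x)=h(u\cdot x-b)\,g(x),\qquad g\in H^s,\quad \operatorname{supp}g\subset\Omega. \tag{1.2}$$

Fix an integer $L\ge2\sqrt d$. A *profile* is a function $h\in L_2(\mathbb R)$ supported in $[-L,L]$. The support condition is natural, since $u\cdot x$ varies by at most $2\sqrt d$ on $\Omega$. The step corresponds to $h=1_{[0,L]}$. We call a profile *admissible* if (1.1) holds for all the functions (1.2), with $C$ independent of $g$, $u$ and $b$. Our problem is to find the admissible profiles.

Two lines of earlier work are close to this problem. The first keeps the step singularity. Convex combinations of functions cut along hyperplanes are treated in [3]; see [5, section 6.1], and [6] for the associated function classes. Obermeier and Grohs [10] allow finitely many hyperplanes and replace compact support by rapid decay. For a different ridgelet frame they obtain every rate $n^{-s/d+\epsilon}$, $\epsilon>0$.

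The second line allows general profiles but has no Sobolev factor. For his orthonormal ridgelets in the plane [7], Donoho [8] showed that the suitably weighted coefficients of a pure ridge function are essentially as sparse as the wavelet coefficients of its profile.

These results suggest that a bounded profile should be admissible whenever its own wavelet approximations converge like $n^{-s/d}$. This turns out to be false (section 5.2). The factor $g$ may concentrate near the places where $h$ is rough while oscillating along the ridge, and a correct condition must allow for this at every scale.

### 1.3 Achievements and overview

Let $w$ be a Meyer wavelet. For a half-open dyadic interval $K$ with left endpoint $t_K$, put

$$w_K(t)=|K|^{-1/2}w\big((t-t_K)/|K|\big),\qquad c_K=\int h\,w_K .$$

Let $\mathcal D_m$, $m\ge0$, consist of the dyadic subintervals of $[-2L,2L)$ of length $2^{-m}$, and let $\mathcal D=\bigcup_m\mathcal D_m$. For $I,J\in\mathcal D$ define the local energy

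$$E(I,J)=\frac1{|I|}\sum_{K\subset I\cap J,\ |K|=|I||J|}|c_K|^2 .$$

Let $N_m(h,\tau)$ be the least cardinality of a set $\mathcal J\subset\mathcal D$ such that

$$\sum_{J\in\mathcal D\setminus\mathcal J}E(I,J)\le\tau^2\qquad\text{for all } I\in\mathcal D_m. \tag{1.3}$$

For fixed $m$, each $J$ labels a block of $2^m$ consecutive wavelet coefficients. Thus $N_m(h,\tau)$ counts the blocks that must be deleted to bring the remaining oscillation below $\tau$ on every interval of length $2^{-m}$. Finally, set

$$N(h,\delta)=\sum_{m\ge0}2^{md}N_m(h,2^{ms}\delta),\qquad [h]_r=\sup_{\delta>0}\ \delta\,N(h,\delta)^r. \tag{1.4}$$

Under the assumptions on the ridgelets listed in section 2, our main result (section 4) is that

$$\sup_{u,b,g}\frac{\|\alpha(f)\|_{w\ell_p}}{\|g\|_{H^s}}\ \asymp\ \|h\|_\infty+[h]_{s/d},\qquad 1/p=s/d+1/2. \tag{1.5}$$

In particular, $h$ is admissible exactly when the right-hand side is finite. For bounded profiles, the quantities $[h]_r$ with $0<r<s/d$ characterize the weaker estimates with $1/p=r+1/2$ in the same way.

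Section 5 evaluates the criterion, with the following consequences.

* All bounded profiles in $B^\sigma_{\rho,q}$ are admissible if and only if $\sigma\ge\max(s/d,1/\rho)$. This contains (1.1), and it shows that Hölder regularity of order $s/d$ suffices.
* All profiles of bounded variation are admissible if and only if $s\le d$.
* A bounded profile that is locally constant outside a compact set of Assouad dimension less than $d/(d+2s)$ is admissible. A Cantor set of dimension exactly $d/(d+2s)$ gives a counterexample.

The last class contains profiles with infinitely many jumps of unit size, for which summing (1.1) over the jumps gives no bound.

### 1.4 Methodology

The proof in [5] differentiates the step and uses the trace of $g$ on the singular hyperplane. For a general profile we use instead a paraproduct decomposition, in the manner of Bony [2]. A block of $2^m$ wavelets of $h$, multiplied by the part of $g$ at frequency $2^m$, is concentrated on $O(2^{md})$ ridgelets (section 3). This accounts for the weight $2^{md}$ in (1.4).

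For the converse, we construct random functions $g$ that spread the energy of each block over that many ridgelets. A minimax argument then selects the blocks to delete, independently of $g$. The use of randomization followed by convexity is borrowed from the factorization theory of Nikishin [13] and Maurey [11].

Functions may be complex valued, and $\langle f,g\rangle=\int fg$. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if the reverse bound also holds. In sections 2–4 the constants may depend on $d$, $s$, $L$, the exponents and the fixed ridgelet and wavelet systems, but not on $h$, $g$, $u$ or $b$. The letter $M$ denotes a decay exponent that can be taken as large as needed.

## 2 Ridgelets

We use the discrete ridgelets of [4],

$$\psi_\nu(x)=2^{j/2}\psi\big(2^j(v\cdot x-\beta)\big),\qquad \nu=(j,v,\beta),\quad j\ge j_0,\ v\in\Sigma_j,\ \beta\in b_02^{-j}\mathbb Z,$$

and put $\alpha_\nu(f)=\langle f,\psi_\nu\rangle$. Here $b_0>0$ and $\Sigma_j\subset S^{d-1}$. We make three assumptions.

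1. The function $\psi$ is real and differentiable, $\psi$ and $\psi'$ decay rapidly, and the moments of $\psi$ of orders $0,\dots,D$ vanish, where $D+1>s+(d-1)/2$.
2. The points of $\Sigma_j$ are $c_02^{-j}$-separated, and every point of the sphere is within $C_02^{-j}$ of $\Sigma_j$.
3. For each $\xi\ne0$ there is an integer $i$ with $\hat\psi(2^i\xi)\ne0$.

The first assumption is weaker than the one in [5, section 4]. The other two belong to the frame construction of [4]. The frame inequality itself is needed only in section 4.1.

We also use the following properties of Meyer wavelets [12]. The function $w$ is a real Schwartz function, and $\hat w$ is supported in $2\pi/3\le|\xi|\le8\pi/3$. The $w_K$, over all dyadic intervals, form an orthonormal basis of $L_2(\mathbb R)$. The orthogonal projections $P_m$ onto the closed span of $\{w_K:|K|>2^{-m}\}$ are uniformly bounded in the $L_\infty$ norm. Lastly, $\sum_{K\subset I}|c_K|^2\lesssim|I|\,\|h\|_\infty^2$, so that

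$$\sum_JE(I,J)\lesssim\|h\|_\infty^2,\qquad N_m(h,\tau)=0\quad\text{for }\tau\ge C\|h\|_\infty. \tag{2.1}$$

Taking unions of the sets $\mathcal J$ shows that $N(h_1+h_2,\delta_1+\delta_2)\le N(h_1,\delta_1)+N(h_2,\delta_2)$. Hence

$$[h_1+h_2]_r\lesssim[h_1]_r+[h_2]_r. \tag{2.2}$$

It is convenient to dominate $\alpha$ by a band-limited transform. Let $\Theta$ be smooth and even, supported in $[-1,1]$, and equal to $1$ on $[-1/2,1/2]$. Put $\Theta_0=\Theta$ and $\Theta_i=\Theta(2^{-i}\cdot)-\Theta(2^{1-i}\cdot)$ for $i\ge1$, and define $\phi_i$ by $\hat\phi_i=\Theta_i$. Let $\chi$ be a smooth radial function, equal to $1$ for $|x|\le\sqrt d$ and supported in $|x|\le R_0=\sqrt d+1$. For $F\in L_2(\mathbb R^d)$ set

$$T_iF(v,\beta)=2^{-i/2}\int\chi(x)F(x)\phi_i(v\cdot x-\beta)\,dx=\frac{2^{-i/2}}{2\pi}\int\widehat{\chi F}(\lambda v)\Theta_i(\lambda)e^{\mathrm i\lambda\beta}\,d\lambda. \tag{2.3}$$

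For each $i\ge0$, partition the $d$-dimensional manifold $S^{d-1}\times\mathbb R$ into cells $Q$ of diameter $\lesssim2^{-i}$, each containing a ball of radius $\gtrsim2^{-i}$. Define the sequence

$$(\mathcal MF)_{i,Q}=\sup_Q|T_iF|.$$

The map $\mathcal M$ is subadditive, also along series that converge in $L_2$.

**Lemma 2.1** *We have $\|\mathcal MF\|_{\ell_2}\lesssim\|F\|_2$. If $1/2<1/p\le s/d+1/2$, then*

$$\|\alpha(\chi F)\|_{w\ell_p}\lesssim\|\mathcal MF\|_{w\ell_p}.$$

**Proof of Lemma.** For $i\ge1$, Plancherel's formula in $\beta$ and polar coordinates give

$$2^{id}\iint|T_iF|^2\,dv\,d\beta\lesssim\int_{2^{i-2}\le|\xi|\le2^i}|\widehat{\chi F}(\xi)|^2\,d\xi.$$

A derivative of order $k$ in $(v,\beta)$, multiplied by $2^{-ik}$, obeys the same bound with a sum over the functions $x^\gamma\chi F$, $|\gamma|\le k$, on the right. Apply the Sobolev embedding on a ball of radius $\asymp 2^{-i}$ around each cell, and sum over the cells and over $i$. Since also $|T_0F|\lesssim(1+|\beta|)^{-2}\|F\|_2$, the first assertion follows.

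Let $\tilde\phi_i=\phi_{i-1}+\phi_i+\phi_{i+1}$, with $\phi_{-1}=0$, and let $\psi_j=2^{j/2}\psi(2^j\cdot)$. Since $\phi_i*\tilde\phi_i=\phi_i$ and $\sum_i\Theta_i=1$,

$$\alpha_{j,v,\beta}(\chi F)=\sum_{i\ge0}2^{i/2}\int T_iF(v,\beta')\,(\psi_j*\tilde\phi_i)(\beta'-\beta)\,d\beta'.$$

We apply Taylor's formula, using the vanishing moments of $\psi$ when $i\le j$ and the vanishing mean of $\tilde\phi_i$ when $i>j$, $i\geq 2$. The finitely many other pairs $(i,j)$ need no cancellation. The result is

$$2^{-i/2}|\psi_j*\tilde\phi_i(t)|\lesssim\begin{cases}2^{-(j-i)(D+3/2)}(1+2^i|t|)^{-M},&i\le j,\\ 2^{-3(i-j)/2}(1+2^j|t|)^{-M},&i>j.\end{cases}$$

Consequently $|\alpha(\chi F)|\lesssim\sum_{k\in\mathbb Z}A_k\mathcal MF$ for certain nonnegative matrices $A_k$. The entry of $A_k$ in row $(j,v,\beta)$ and column $(i,Q)$ vanishes unless $j-i=k$ and $Q$ meets $\{v\}\times\mathbb R$. In that case it is the right-hand side above at $t=\beta_Q-\beta$, where $\beta_Q$ is the last coordinate of a point of $Q$.

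Fix $0<q<\infty$. For $k\ge0$, the row sums of $A_k$ are $O(2^{-k(D+3/2)})$. By the separation of $\Sigma_j$, its columns have $\ell_q$ quasi-norm $O(2^{-k(D+3/2-d/q)})$. For $k<0$, the row sums are $O(2^{-|k|/2})$ and the columns have $\ell_q$ quasi-norm $O(2^{-3|k|/2})$. The $q$-triangle inequality for $q\le1$, and Schur's test for $q>1$, now give

$$\|A_k\|_{\ell_q\to\ell_q}\lesssim2^{-k(D+3/2-d/q)}\quad(k\ge0),\qquad\|A_k\|_{\ell_q\to\ell_q}\lesssim2^{-|k|/2}\quad(k<0).$$

Thus $\sum_kA_k$ is bounded on $\ell_q$ whenever $d/q<D+3/2$. This holds for all $q$ near $p$, because $d/p\le s+d/2<D+3/2$. Real interpolation [1] gives boundedness on $w\ell_p$. ∎

## 3 Localization of the ridgelet coefficients

Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$, and likewise $\xi=(\xi_1,\xi')$ and $v=(v_1,v')$. We first describe two kinds of functions for which $\mathcal MF$ behaves like a vector with $2^{md}$ entries.

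**Lemma 3.1** *Let $0<q\le1$, $M>(d+1)/q$ and $m\ge0$.*

*(i) If $\hat F$ is supported in $|\xi|\le10\cdot2^m$, then $\|\mathcal MF\|_{\ell_q}\lesssim2^{md(1/q-1/2)}\|F\|_2$.*

*(ii) Let $j\ge m$, and let $J$ be any interval of length $2^{m-j}$. If $\hat F$ is supported in $\{2^j\le|\xi_1|\le10\cdot2^j,\ |\xi'|\le2^{m+1}\}$, then*

$$\|\mathcal MF\|_{\ell_q}\lesssim2^{md(1/q-1/2)}\big\|(1+2^j\operatorname{dist}(t,J))^MF\big\|_2.$$

**Proof of Lemma.** In each case, normalize the norm on the right to be $1$. By Hölder's inequality and Lemma 2.1, it suffices to show that $\mathcal MF$ has bounded $\ell_q$ quasi-norm after $O(2^{md})$ entries are removed.

For $|\beta|\ge2R_0$, the first formula in (2.3) gives $|T_iF|\lesssim(2^i|\beta|)^{-M}$. The cells inside this region contribute $O(1)$, and only $O(2^{id})$ cells remain at scale $i$.

Let $\Gamma_{i,v}=\{\lambda v:\lambda\in\operatorname{supp}\Theta_i\}$. The Cauchy–Schwarz inequality gives $|\widehat{\chi F}|^2\lesssim|\hat\chi|*|\hat F|^2$. The second formula in (2.3) therefore yields

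$$|T_iF(v,\beta)|^2\lesssim\int_{\operatorname{supp}\Theta_i}|\widehat{\chi F}(\lambda v)|^2\,d\lambda\lesssim\big(1+\operatorname{dist}(\Gamma_{i,v},\operatorname{supp}\hat F)\big)^{-2M}. \tag{3.1}$$

In case (i) this distance is $\gtrsim2^i$ for $i\ge m+7$. Those scales contribute $O(1)$, and (i) follows.

In case (ii) the same argument disposes of all scales except $j\le i\le j+6$. Let $t_*$ be the point of $[-R_0,R_0]$ nearest to the center of $J$, and put

$$X=2^j|v'|,\qquad Y=2^j|\beta-v_1t_*|.$$

By (3.1), $|T_iF|\lesssim(1+(X/4-2^{m+1})_+)^{-M}$. Moreover, for $x\in\operatorname{supp}\chi$,

$$Y\le2^j|v\cdot x-\beta|+2^j\operatorname{dist}(t,J)+2^m+R_0X.$$

Apply the Cauchy–Schwarz inequality with the weight $(1+2^j\operatorname{dist}(t,J))^M$ in the first formula of (2.3). This gives $|T_iF|\lesssim(1+(Y-2^m-R_0X)_+)^{-M}$.

We use the second bound when $Y\ge4R_0X$ and the first otherwise. For a sufficiently large $C$, we obtain $|T_iF|\lesssim(X+Y)^{-M}$ wherever $X+Y\ge C2^m$. For $R\ge1$, the set $\{X+Y\le R\}$ meets $O(R^d)$ cells of these scales. Removing the cells that meet $\{X+Y\le C2^m\}$ thus leaves a sequence of bounded $\ell_q$ quasi-norm. ∎

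Now let $g\in H^s(\mathbb R^d)$. Define $g_m$ and $g_{m,\kappa}$, $0\le\kappa\le m$, by

$$\hat g_m=\Theta_m(|\xi|)\,\hat g,\qquad\hat g_{m,\kappa}=\Theta_{m-\kappa}(|\xi'|/2)\,\hat g_m.$$

Then $g=\sum_mg_m$, $g_m=\sum_\kappa g_{m,\kappa}$, and $\sum_m2^{2ms}\|g_m\|_2^2\lesssim\|g\|_{H^s}^2$.

A *block* is a pair $B=(m,J)$ with $m\ge0$ and $J\in\mathcal D$. We associate with it the weight and the function

$$n_B=2^{md},\qquad h_B=\sum_{K\subset J,\ |K|=2^{-m}|J|}c_Kw_K.$$

**Theorem 3.2** *Let $0<q\le1$ and $\kappa\ge0$. Let $\mathcal B$ be a set of blocks with $m\ge\kappa$ such that*

$$\sum_{B\in\mathcal B}n_B\le n,\qquad\sum_{J:\,(m,J)\in\mathcal B}E(I,J)\le2^{2ms}\delta^2\quad\text{for all } m\text{ and }I\in\mathcal D_m.$$

*Then $F=\sum_{B=(m,J)\in\mathcal B}h_B(t)\,g_{m,\kappa}(t,y)$ satisfies*

$$\|\mathcal MF\|_{\ell_2}\lesssim\delta\|g\|_{H^s},\qquad\|\mathcal MF\|_{\ell_q}\lesssim\big(2^{-\kappa(d-1)}n\big)^{1/q-1/2}\delta\|g\|_{H^s},$$

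*with constants independent of $\kappa$.*

**Proof of Theorem 3.2.** For $m\geq\kappa$ and $I\in\mathcal D_m$, put

$$\omega_I^2=|I|\sup_t\,(1+2^m\operatorname{dist}(t,I))^{-2}\|g_{m,\kappa}(t,\cdot)\|_2^2.$$

The one-dimensional Sobolev inequality, applied on each dyadic interval of length $2^{-m}$, gives

$$\sum_{I\in\mathcal D_m}\omega_I^2\lesssim\|g_{m,\kappa}\|_2^2+2^{-2m}\|\partial_tg_{m,\kappa}\|_2^2\lesssim\|g_m\|_2^2.$$

For $K\subset I\in\mathcal D_m$, set $e_{m,K}=2^{m/2}\omega_I|c_K|$. Summing over the pairs $(m,K)$ that occur in $F$, we have

$$\sum e_{m,K}^2=\sum_m\sum_{I\in\mathcal D_m}\omega_I^2\sum_{J:\,(m,J)\in\mathcal B}E(I,J)\lesssim\delta^2\|g\|_{H^s}^2. \tag{3.2}$$

If $|K|=2^{-j}$, then $j\ge m$, and the decay of $w$ gives

$$\|c_Kw_K(t)g_{m,\kappa}(t,\cdot)\|_2\lesssim e_{m,K}\,2^{j/2}(1+2^j\operatorname{dist}(t,K))^{-M-2}.$$

Hence, for any family $\mathcal K\subset\mathcal D_j$ of intervals contained in a set $U$, the Cauchy–Schwarz inequality gives

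$$\Big\|(1+2^j\operatorname{dist}(t,U))^M\sum_{K\in\mathcal K}c_Kw_K\,g_{m,\kappa}\Big\|_2^2\lesssim\sum_{K\in\mathcal K}e_{m,K}^2. \tag{3.3}$$

Since $2\pi/3-1>1$ and $8\pi/3+1<10$, the sum in (3.3) has its spectrum in

$$\{2^j\le|\xi_1|\le10\cdot2^j,\ \ |\xi'|/2\in\operatorname{supp}\Theta_{m-\kappa}\}.$$

For fixed $\kappa$, these sets have bounded overlap as $(j,m)$ varies. Thus (3.2) and (3.3), with $U=\mathbb R$, give $\|F\|_2\lesssim\delta\|g\|_{H^s}$. The $\ell_2$ bound follows from Lemma 2.1.

For the $\ell_q$ bound, split the interval $J$ of each block into $2^\kappa$ equal intervals $J'$. Lemma 3.1(ii) applies to each resulting piece of $F$, with $m-\kappa$ in place of $m$. By (3.3) with $U=J'$, the $q$-triangle inequality and Hölder's inequality,

$$\|\mathcal MF\|_{\ell_q}^q\lesssim\sum_{m,J'}2^{(m-\kappa)d(1-q/2)}\Big(\sum_{K}e_{m,K}^2\Big)^{q/2}\le\Big(\sum_{m,J'}2^{(m-\kappa)d}\Big)^{1-q/2}\Big(\sum e_{m,K}^2\Big)^{q/2},$$

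where the inner sum in the middle runs over the $K$ of the piece. Finally,

$$\sum_{m,J'}2^{(m-\kappa)d}=2^{-\kappa(d-1)}\sum_{B\in\mathcal B}n_B,$$

and (3.2) completes the proof. ∎

*Remark.* The interval in Lemma 3.1 is arbitrary. Theorem 3.2 therefore holds with the same constants for $h_B(t-b)$ in place of $h_B(t)$: one translates all the dyadic intervals by $b$.

## 4 Main result

For $0<r\le s/d$ and $1/p=r+1/2$, let $\mathcal A_r(h)\in[0,\infty]$ be the least constant such that

$$\|\alpha(f)\|_{w\ell_p}\le\mathcal A_r(h)\,\|g\|_{H^s}$$

for all functions $f$ of the form (1.2). Such an $f$ is integrable, so its coefficients are defined even if $h$ is unbounded.

**Theorem 4.1** *Let $d\ge2$ and $s>0$, and let the ridgelets satisfy assumptions 1–3.*

*(i) For every profile $h$,*

$$\mathcal A_{s/d}(h)\asymp\|h\|_\infty+[h]_{s/d}.$$

*In particular, $h$ is admissible if and only if it is bounded and*

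$$\sup_{\delta>0}\ \sum_{m\ge0}(2^{ms}\delta)^{d/s}\,N_m(h,2^{ms}\delta)<\infty. \tag{4.1}$$

*(ii) For every bounded profile $h$ and every $0<r<s/d$,*

$$\|h\|_\infty+\mathcal A_r(h)\asymp\|h\|_\infty+[h]_r.$$

We prove the upper bounds here and the lower bounds in section 4.2. We need a standard summation principle.

**Lemma 4.2** *Let $r>0$, $1/p=r+1/2$ and $0<q<\min(1,p)$. Suppose that the nonnegative sequences $x^k$, $k\in\mathbb Z$, satisfy*

$$\|x^k\|_{\ell_2}\le A2^{-kr},\qquad\|x^k\|_{\ell_q}\le A2^{k(1/q-1/p)}.$$

*Then $\|\sum_kx^k\|_{w\ell_p}\lesssim A$.*

**Proof of Lemma.** Let $k_0\ge0$. The sum over $k\le k_0$ has $\ell_q$ quasi-norm $O(A2^{k_0(1/q-1/p)})$, and the sum over $k>k_0$ has $\ell_2$ norm $O(A2^{-k_0r})$. In each of the two sums, the entry of rank $2^{k_0}$ is therefore $O(A2^{-k_0/p})$. The same bound holds for the entry of rank $2^{k_0+1}$ in the full sum. ∎

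**Proof of Theorem 4.1: upper bounds.** Let $0<r\le s/d$ and $A>\|h\|_\infty+[h]_r$, and fix $q<\min(1,p)$. Our assumptions on the ridgelets are invariant under rotations, and $\chi=1$ on every rotation of $\Omega$, so we may take $u=e_1$. We write the proof for $b=0$; the remark in section 3 covers the other values.

By Lemma 2.1 it is enough to prove

$$\|\mathcal M(hg)\|_{w\ell_p}\lesssim A\qquad\text{whenever }\|g\|_{H^s(\mathbb R^d)}\le1,$$

with no restriction on the support of $g$. By density and Fatou's lemma, we may assume that $\hat g$ has compact support. Only finitely many $m$ then occur below, and all the series converge unconditionally in $L_2$.

Put $h^\circ=\sum_{K\in\mathcal D}c_Kw_K$. The difference $h-h^\circ$ consists of $P_0h$ and of wavelets with $|K|\le1$ at distance at least $L$ from $\operatorname{supp}h$. For those wavelets $|c_K|\lesssim A|K|^M$. Hence $h-h^\circ$ and each of its derivatives are $O(A)$. It follows that $\|h^\circ\|_\infty\lesssim A$ and $\|(h-h^\circ)g\|_{H^s}\lesssim A$.

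For every $m$ we have $h^\circ=P_mh^\circ+\sum_{J}h_{(m,J)}$. Therefore $hg=\sum_mF_m+\sum_\kappa G_\kappa$, where

$$F_m=\big((h-h^\circ)g\big)_m+(P_mh^\circ)g_m,\qquad G_\kappa=\sum_{m\ge\kappa}\sum_{J\in\mathcal D}h_{(m,J)}\,g_{m,\kappa}.$$

The function $F_m$ has spectrum in $|\xi|\le10\cdot2^m$, and $\|F_m\|_2\lesssim A2^{-ms}\le A2^{-mdr}$. Lemmas 2.1, 3.1(i) and 4.2, the last with $k=md$, give $\|\mathcal M(\sum_mF_m)\|_{w\ell_p}\lesssim A$.

To treat $G_\kappa$, put $\delta_k=A2^{-kr}$ for $k\ge-1$, so that $N(h,\delta_k)\le2^k$. Choose sets $\mathcal J_m^k$ that realize $N_m(h,2^{ms}\delta_k)$. They are all empty for $k=-1$. For $k\ge0$, let $\mathcal B_k$ consist of the blocks $(m,J)$ for which $k$ is the first index with $J\in\mathcal J_m^k$. Then

$$\sum_{B\in\mathcal B_k}n_B\le2^k,\qquad\sum_{J:\,(m,J)\in\mathcal B_k}E(I,J)\le2^{2ms}\delta_{k-1}^2\quad(I\in\mathcal D_m).$$

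A block that belongs to no $\mathcal B_k$ has $h_B=0$, because $\delta_k\to0$.

Apply Theorem 3.2 to the part of $G_\kappa$ coming from $\mathcal B_k$. The resulting bounds are those of Lemma 4.2, with index $k-\kappa(d-1)$ and constant $CA2^{-\kappa(d-1)r}$. Hence

$$\|\mathcal MG_\kappa\|_{w\ell_p}\lesssim A2^{-\kappa(d-1)r}.$$

Since $d\ge2$, these bounds decrease geometrically. If an entry of $\sum_\kappa\mathcal MG_\kappa$ exceeds $\lambda$, the same entry of some $\mathcal MG_\kappa$ exceeds $c\lambda2^{-\kappa(d-1)r/2}$. Counting such entries gives $\|\sum_\kappa\mathcal MG_\kappa\|_{w\ell_p}\lesssim A$. We have proved that $\mathcal A_r(h)\lesssim\|h\|_\infty+[h]_r$. ∎

*Remark.* Suppose that the hypotheses hold and $h$ is admissible for some $s'>s$. The map $g\mapsto\alpha(\chi hg)$ is also bounded from $L_2$ to $\ell_2$, by the proof of Lemma 2.1. Interpolating as in [5], we may then replace $w\ell_p$ in (1.1) by the smaller Lorentz space $\ell_{p,2}$.

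### 4.1 Finite approximations

Suppose that $(\psi_\nu)$ is a frame for $L_2(\Omega)$, with canonical dual $(\tilde\psi_\nu)$. Let $f_n$ be the sum of the $n$ terms of $f=\sum_\nu\alpha_\nu(f)\tilde\psi_\nu$ whose coefficients have the largest moduli.

**Corollary 4.3** *For $f$ as in (1.2) and $0<r\le s/d$,*

$$\|f-f_n\|_{L_2(\Omega)}\lesssim n^{-r}\big(\|h\|_\infty+[h]_r\big)\|g\|_{H^s}.$$

*In particular, every admissible profile gives the rate $n^{-s/d}$.*

**Proof of Corollary.** Synthesis with the dual frame is bounded from $\ell_2$ to $L_2(\Omega)$. The squared error is thus at most $C\sum_{k>n}|\alpha|_{(k)}^2\lesssim n^{-2r}\|\alpha\|_{w\ell_p}^2$, and the upper bound just proved applies. ∎

### 4.2 Optimality

We now prove the lower bounds in Theorem 4.1. Fix $0<r\le s/d$ and $1/p=r+1/2$, and assume that $\mathcal A_r(h)$ is finite. The first step is the classical Gaussian randomization.

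**Lemma 4.4** *Fix $u$ and $b$. Let $g_1,g_2,\dots\in H^s$ be supported in $\Omega$, let $f_k$ be the corresponding functions (1.2), and put $V_\nu^2=\sum_k|\alpha_\nu(f_k)|^2$. Then*

$$\|V\|_{w\ell_p}\lesssim\mathcal A_r(h)\Big(\sum_k\|g_k\|_{H^s}^2\Big)^{1/2}.$$

**Proof of Lemma.** By monotone convergence, we may assume that the family is finite. Let $g=\sum_k\gamma_kg_k$ and $f=\sum_k\gamma_kf_k$, with independent standard complex Gaussians $\gamma_k$. If $V_\nu>\lambda$, then $|\alpha_\nu(f)|>\lambda$ with probability at least $1/e$. Hence

$$\#\{\nu:V_\nu>\lambda\}\le e\,(\mathcal A_r(h)/\lambda)^p\ \mathbb E\|g\|_{H^s}^p.$$

Since $p<2$, the expectation is at most $(\sum_k\|g_k\|_{H^s}^2)^{p/2}$. ∎

**Lemma 4.5** *We have $\|h\|_\infty\lesssim\mathcal A_{s/d}(h)$.*

**Proof of Lemma.** Let $t_0$ be a Lebesgue point of $h$ with $h(t_0)\ne0$, and take $u=e_1$, $b=-t_0$. Choose a radial $\varrho\in C_c^\infty(\mathbb R^d)$ such that $\Psi(\tau)=\int\varrho(x)\psi(x_1+\tau)\,dx$ is not identically zero. Then $|\Psi|\ge c$ on a closed interval $U$ of length $c$, for some $c>0$.

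For large $j$, consider the functions $g_z(x)=\varrho(2^j(x-ze_2))$, with $z\in c2^{-j}\mathbb Z$ and $|z|\le1/2$. They are supported in $\Omega$, and $\sum_z\|g_z\|_{H^s}^2\lesssim2^{j(1+2s-d)}$. Since $\varrho$ is radial,

$$\alpha_{j,v,\beta}(f_z)=2^{j/2-jd}\Big(h(t_0)\Psi\big(2^j(v_2z-\beta)\big)+o(1)\Big)\qquad(j\to\infty),$$

uniformly in $v$, $\beta$ and $z$.

There are $\gtrsim2^{jd}$ indices at scale $j$ with $v_2\ge1/2$ and $|\beta|\le1/8$. For each of them, some $z$ satisfies $2^j(v_2z-\beta)\in U$. Lemma 4.4 now gives

$$2^{jd/p}\,2^{j/2-jd}\,|h(t_0)|\lesssim\mathcal A_{s/d}(h)\,2^{j(1/2+s-d/2)}.$$

The powers of $2^j$ cancel, because $d/p=s+d/2$. ∎

Let $\pi=(\pi_I)_{I\in\mathcal D}$ be a finitely supported probability vector. It will prescribe the scales and positions at which the test functions carry their norm. For a block $B=(m,J)$, put

$$\mu_B(\pi)=2^{-2ms}\sum_{I\in\mathcal D_m}\pi_I\,E(I,J).$$

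**Proposition 4.6** *Let $h$ be a bounded profile supported in an interval of length $1$, and put $A=\mathcal A_r(h)+\|h\|_\infty$. Then, for every $\pi$ and every $\lambda>0$,*

$$\sum_{B:\ \mu_B(\pi)>\lambda^2n_B}n_B\lesssim(A/\lambda)^p. \tag{4.2}$$

**Proof of Proposition.** Let $t_0$ be the center of the interval. Take $u=e_1$ and $b=-t_0$, and move the origin so that $f=h(t)g(t,y)$. The cube is now centered at $(t_0,0)$. For each $(j,v)$, the locations $\beta$ run over a translate of $b_02^{-j}\mathbb Z$.

*Test functions.* Let $\eta\in C_c^\infty(|t-t_0|<1)$ equal $1$ for $|t-t_0|\le 1/2$, and let $\chi_0\in C_c^\infty(|y|<1)$ equal $1$ for $|y|\le1/2$. For $I\in\mathcal D_m$ and $k\in\mathbb Z^{d-1}$, set

$$\varphi_I(t)=\frac1{1+2^{2m}(t-t_I)^2},\qquad g_{I,k}(t,y)=\eta(t)\varphi_I(t)\chi_0(y)e^{\mathrm ik\cdot y}.$$

Interpolation between integer orders gives $\|g_{I,k}\|_{H^s}\lesssim2^{m(s-1/2)}(1+2^{-m}|k|)^s$. Fix an integer $R>s+(d-1)/2$ and define

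$$X_{I,\nu}^2=\sum_k(1+2^{-m}|k|)^{-2R}|\alpha_\nu(hg_{I,k})|^2,\qquad V_\nu^2=\sum_m\sum_{I\in\mathcal D_m}\pi_I\,2^{-m(2s+d-2)}X_{I,\nu}^2.$$

We have $\sum_k(1+2^{-m}|k|)^{-2R}\|g_{I,k}\|_{H^s}^2\lesssim2^{m(2s+d-2)}$. Lemma 4.4 therefore gives $\|V\|_{w\ell_p}\lesssim A$.

For $\nu=(j,v,\beta)$, let $\Delta_\nu$ be the largest integer multiple of $b_02^{-j}$ not exceeding $|v'|/4$. For $n\in\mathbb Z$, put $\nu[n]=(j,v,\beta+n\Delta_\nu)$. Each map $\nu\mapsto\nu[n]$ permutes the indices. Adding the sizes of the level sets over $n$ thus shows that

$$V^*_\nu=\sup_n\,(1+|n|)^{-2/p}V_{\nu[n]}\qquad\text{satisfies}\qquad\|V^*\|_{w\ell_p}\lesssim A. \tag{4.3}$$

*The information carried by one ridgelet.* For $\nu=(j,v,\beta)$ with $v'\ne0$, put

$$W_{I,\nu}(\tau)=\int h(t)\varphi_I(t)\,2^{j/2}\psi\big(2^j(v_1t-\tau)\big)\,dt.$$

This function does not depend on $\beta$. Up to normalization, the numbers $\alpha_\nu(hg_{I,k})$ are the Fourier coefficients of $\chi_0(y)W_{I,\nu}(\beta-v'\cdot y)$. If $z$ is smooth and supported in $|y|\le1/2$, Parseval's formula gives

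$$\Big|\int W_{I,\nu}(\beta-v'\cdot y)z(y)\,dy\Big|\lesssim X_{I,\nu}\sum_{|\gamma|\le R}2^{-m|\gamma|}\|\partial^\gamma z\|_2.$$

Let $Z$ be smooth and supported in $|\tau-\beta|\le|v'|/4$. Take for $z(y)$ the product of $Z(\beta-v'\cdot y)$ with a fixed radial bump of integral $1$ and radius $1/4$ in the variables orthogonal to $v'$. This last factor is absent when $d=2$. We obtain

$$\Big|\int W_{I,\nu}\,Z\Big|\lesssim|v'|^{1/2}X_{I,\nu}\sum_{a=0}^R(2^{-m}|v'|)^a\|Z^{(a)}\|_2. \tag{4.4}$$

*The ridgelets attached to a block.* By assumption 3 and compactness, there are an integer $i_0$ and constants $c>0$, $0<\epsilon_0<1/2$ such that

$$\sum_{|i|\le i_0}|\hat\psi(\xi/\sigma_i)|^2\ge c\qquad\text{whenever }1\le|\xi|\le10\text{ and }1-\epsilon_0\le2^{-i}\sigma_i\le1. \tag{4.5}$$

Let $B=(m,J)$ with $J\in\mathcal D_l$ and $l\ge l_0$, and put $j=m+l$. For $|i|\le i_0$, let $\Lambda_{B,i}$ be the set of indices $(j+i,v,\beta)$ with

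$$v_1>0,\qquad C_1|J|\le|v'|\le2C_1|J|,\qquad|\beta-v_1t_J|\le C_1|J|.$$

We first choose $C_1$ large compared with $2^{i_0}(1+C_0+b_0)$. We then choose $l_0\ge j_0+i_0$ so large that these conditions force $v_1\ge1-\epsilon_0$.

Since $|J|=2^{m-j}$, assumption 2 gives $\#\Lambda_{B,i}\gtrsim n_B$. Also, $\Delta_\nu\asymp|J|$ for $\nu\in\Lambda_{B,i}$. Each index belongs to only $O(1)$ of these sets. Indeed, given $i$, its scale determines $j$, its direction leaves $O(1)$ choices for $l$, and its location leaves $O(1)$ choices for $J$.

We claim that for *every* choice of $\nu_i\in\Lambda_{B,i}$, $|i|\le i_0$, and every $I\in\mathcal D_m$,

$$E(I,J)^{1/2}\lesssim2^m\sum_{|i|\le i_0}\sum_{n\in\mathbb Z}(1+|n|)^{-M}X_{I,\nu_i[n]}. \tag{4.6}$$

Let $K$ run over the intervals of length $2^{-j}$ in $I\cap J$; if there are none, the claim is trivial. Choose numbers $\epsilon_K$ with $\sum|\epsilon_K|^2=1$ and $\sum\epsilon_Kc_K=2^{-m/2}E(I,J)^{1/2}$. Because $1/\varphi_I$ is a polynomial, we can write

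$$\frac{w_K(t)}{\varphi_I(t)}=2^{j/2}\tilde w_K\big(2^j(t-t_K)\big),\qquad\tilde w_K(x)=\Big(1+\big(2^{m-j}x+2^m(t_K-t_I)\big)^2\Big)w(x).$$

The functions $\tilde w_K$ lie in a fixed bounded subset of the Schwartz class, and their spectra are contained in that of $w$.

Let $\cos\theta_i$ be the first coordinate of the direction of $\nu_i$, and put $\sigma_i=2^i\cos\theta_i$. As in Calderón's reproducing formula, define

$$\hat\zeta_{i,K}(\xi)=\frac{\sigma_i\,\widehat{\tilde w_K}(\xi)\,\overline{\hat\psi(\xi/\sigma_i)}}{\sum_{|i'|\le i_0}|\hat\psi(\xi/\sigma_{i'})|^2}.$$

The function $\hat\psi$ is smooth, so by (4.5) the $\zeta_{i,K}$ also lie in a fixed bounded subset of the Schwartz class. They satisfy $\tilde w_K=\sum_i\psi(\sigma_i\cdot)*\zeta_{i,K}$. Inserting this in $c_K=\int(h\varphi_I)(w_K/\varphi_I)$ and changing variables gives

$$2^{-m/2}E(I,J)^{1/2}=\sum_i\int W_{I,\nu_i}Z_i,\qquad Z_i(\tau)=\frac{2^{j-i/2}}{\cos\theta_i}\sum_K\epsilon_K\,\zeta_{i,K}\Big(2^j\Big(\frac\tau{\cos\theta_i}-t_K\Big)\Big).$$

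For $0\le a\le R$, the Cauchy–Schwarz inequality shows that

$$|2^{-ja}Z_i^{(a)}(\tau)|^2\lesssim2^{2j}\sum_K|\epsilon_K|^2\big(1+2^j|\tau-t_K\cos\theta_i|\big)^{-2M-2}.$$

Let $\beta_i$ be the location of $\nu_i$. Use a smooth partition of unity at scale $\Delta_{\nu_i}\asymp|J|\ge2^{-j}$ to write $Z_i=\sum_nZ_{i,n}$, with $Z_{i,n}$ supported within $\Delta_{\nu_i}$ of $\beta_i+n\Delta_{\nu_i}$. All the points $t_K\cos\theta_i$ are within $O(|J|)$ of $\beta_i$. Hence

$$2^{-ja}\|Z_{i,n}^{(a)}\|_2\lesssim2^{j/2}(1+|n|)^{-M},\qquad0\le a\le R.$$

Apply (4.4) to $Z_{i,n}$ and the index $\nu_i[n]$. Here $2^{-m}|v'|\asymp2^{-j}$ and $|v'|^{1/2}2^{j/2}\asymp2^{m/2}$. Summing over $i$ and $n$ proves (4.6).

*Counting the blocks.* Square (4.6) using the Cauchy–Schwarz inequality, multiply by $2^{-2ms}\pi_I$, and sum over $I\in\mathcal D_m$. For $M$ large, this gives

$$\frac{\mu_B(\pi)}{n_B}\lesssim\sum_{i,n}(1+|n|)^{-M}V_{\nu_i[n]}^2\lesssim\sum_{|i|\le i_0}(V^*_{\nu_i})^2.$$

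Choose each $\nu_i$ to minimize $V^*$ on $\Lambda_{B,i}$. If $\mu_B(\pi)>\lambda^2n_B$, it follows that $V^*>c\lambda$ on the whole of some $\Lambda_{B,i}$. These sets have $\gtrsim n_B$ elements and bounded overlap. By (4.3), the blocks with $l\ge l_0$ contribute $O((A/\lambda)^p)$ to (4.2).

There are only $O(1)$ intervals $J$ with $l<l_0$. For their blocks we use $\mu_B(\pi)\lesssim2^{-2ms}A^2$, which follows from (2.1). The condition in (4.2) then forces $2^{md/p}\le2^{m(s+d/2)}\lesssim A/\lambda$. Summing $2^{md}$ over these $m$ completes the proof. ∎

**Proof of Theorem 4.1: lower bounds.** In view of Lemma 4.5, it remains to prove that $[h]_r\lesssim A=\mathcal A_r(h)+\|h\|_\infty$ for bounded $h\neq 0$.

Split $h$ by a fixed smooth partition of unity into finitely many pieces, each supported in an interval of length $1$. Multiplication by a smooth cutoff in the variable $u\cdot x-b$ is bounded on $H^s$, uniformly in $u$ and $b$. So $\mathcal A_r$ of each piece is $O(A)$. By (2.2), we may assume that $h$ is a single piece.

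Fix $\lambda>0$. Since $p<2$, Proposition 4.6 gives, for every $\pi$,

$$\sum_B\min\big(\lambda^2n_B,\mu_B(\pi)\big)=\int_0^\lambda2\tau\sum_{B:\ \mu_B(\pi)>\tau^2n_B}n_B\ d\tau\le C_2A^p\lambda^{2-p}.$$

The left-hand side is the minimum, over all $x=(x_B)$ with $0\le x_B\le1$, of

$$\sum_B\big(x_B\lambda^2n_B+(1-x_B)\mu_B(\pi)\big).$$

This expression is affine in $x$ and in $\pi$. Restrict it to finitely many blocks and finitely many intervals $I$. Von Neumann's minimax theorem then provides one $x$ for which it is at most $C_2A^p\lambda^{2-p}$ for all $\pi$ carried by those intervals.

The conditions so imposed on $x$ are closed and have the finite intersection property. By compactness of a product of copies of $[0,1]$, a single $x$ satisfies all of them. Taking for $\pi$ a point mass, we get

$$\lambda^2\sum_Bx_Bn_B+2^{-2ms}\sum_J(1-x_{(m,J)})E(I,J)\le C_2A^p\lambda^{2-p}\qquad(m\ge0,\ I\in\mathcal D_m).$$

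Put $\mathcal J_m=\{J:x_{(m,J)}\ge1/2\}$ and $\delta^2=2C_2A^p\lambda^{2-p}$. Then $\mathcal J_m$ satisfies (1.3) with $\tau=2^{ms}\delta$, and

$$N(h,\delta)\le\sum_m2^{md}\,\#\mathcal J_m\le2C_2(A/\lambda)^p.$$

Since $pr=1-p/2$, this says that $\delta N(h,\delta)^r\lesssim A$. As $\lambda$ varies, $\delta$ takes every positive value. Theorem 4.1 is proved. ∎

## 5 Besov and fractal profiles

We keep the hypotheses of Theorem 4.1. Put $a_K=|K|^{-1/2}|c_K|$, so that $a_K\lesssim\|h\|_\infty$ and

$$E(I,J)=|J|\sum_{K\subset I\cap J,\ |K|=|I||J|}a_K^2.$$

Once $m$ and a set $\mathcal J$ of deleted intervals are fixed, we call the left-hand side of (1.3) the *remainder* on $I$.

### 5.1 Besov profiles

The norm of $B^\sigma_{\rho,q}(\mathbb R)$ is equivalent to the $\ell_q$ quasi-norm of the sequence

$$2^{j(\sigma-1/\rho)}\big\|(a_K)_{|K|=2^{-j}}\big\|_{\ell_\rho},\qquad j\ge0,$$

plus the $\ell_\rho$ quasi-norm of the scaling coefficients at scale $1$; see [9, 12].

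**Theorem 5.1** *Let $\sigma>0$ and $0<\rho,q\le\infty$. Every bounded profile in $B^\sigma_{\rho,q}(\mathbb R)$ is admissible if and only if $\sigma\ge\max(s/d,1/\rho)$.*

**Proof of Theorem 5.1.** Put $r=s/d$, and suppose first that $\sigma\ge\max(r,1/\rho)$. If $\rho\le1/r$ we use the inclusion $\ell_\rho\subset\ell_{1/r}$. Otherwise we use Hölder's inequality and $\#\mathcal D_j\lesssim2^j$. In both cases we may normalize $h$ so that

$$\|h\|_\infty\le1,\qquad\sum_{K\in\mathcal D_j}a_K^{1/r}\le1\quad(j\ge0). \tag{5.1}$$

We show that (5.1) implies (4.1).

Let $\epsilon=\min(1,2r)$ and $m\wedge l=\min(m,l)$. For $I\in\mathcal D_m$ and $J\in\mathcal D_l$, let $S(I,J)$ be the sum of $a_K^{1/r}$ over the intervals occurring in $E(I,J)$. There are at most $2^{m\wedge l}$ of them, so

$$E(I,J)\le2^{-l+(1-\epsilon)(m\wedge l)}S(I,J)^{2r}.$$

Given a real $n>0$, delete those $J\in\mathcal D_l$ for which $S(I,J)>1/n$ for some $I\in\mathcal D_m$. By (5.1), at most $n$ intervals are deleted. Since $I$ meets $2^{l-m\wedge l}$ intervals of $\mathcal D_l$, level $l$ contributes at most $2^{-\epsilon(m\wedge l)}n^{-2r}$ to the remainder.

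This contribution is also at most $2^{-l}n^{1-2r}$ if $2r\ge1$. If $2r\le1$, it is at most $2^{-2rl}$, by Hölder's inequality over the $2^l$ intervals $K\subset I$. In all cases it is at most

$$n^{-2r}\min\big(2^{-(m\wedge l)},\,n2^{-l}\big)^\epsilon.$$

Now fix an integer $k\ge0$. Delete all intervals of the levels $l\le k$. At each level $l>k$, apply the preceding rule with $n=2^{k-\epsilon(l-k)/(8r)}$. This deletes $O(2^k)$ intervals in all. Bounding the minimum by a geometric mean, we find that the remainder is at most

$$\sum_{l>k}2^{-2rk+\epsilon(l-k)/4}\,2^{-\epsilon(m\wedge k)/2-\epsilon(l-k)/2}\lesssim2^{-2rk-\epsilon(m\wedge k)/2}.$$

Choosing the least $k$ for which this bound is at most $\tau^2$ gives

$$N_m(h,\tau)\lesssim1+2^{-\epsilon m/(4r)}\tau^{-1/r}+\tau^{-1/(r+\epsilon/4)}.$$

Thus, for some $\epsilon'>0$, we have $\tau^{1/r}N_m(h,\tau)\lesssim2^{-\epsilon'm}+\tau^{\epsilon'}$ when $\tau\le C$. For larger $\tau$, $N_m$ vanishes by (2.1). The sum in (4.1) is therefore bounded by two geometric series, and $h$ is admissible.

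For the converse, note that $[\,\cdot\,]_r$ makes sense for every $L_2$ function and increases with the $|c_K|$. Consider functions

$$h^*=\lambda\sum_{K\in\mathcal K}|K|^{1/2}w_K,\qquad0<\lambda\le1,$$

where $\mathcal K\subset\mathcal D_j$ consists of subintervals of $[0,1)$. These functions are uniformly bounded.

If $\sigma<r$, take all $2^j$ intervals and $\lambda=2^{-j\sigma}$. The Besov norm is $O(1)$, while $N_0(h^*,\lambda/2)\ge2^{j-1}$. Hence $[h^*]_r\gtrsim2^{j(r-\sigma)}$.

If $\sigma<1/\rho$, take $\lambda=1$ and $j=m+l$ with $m\ge l$. In each of the $2^l$ intervals $J\in\mathcal D_l$ inside $[0,1)$, select one $I\in\mathcal D_m$. Let $\mathcal K$ consist of all $K\in\mathcal D_j$ inside the selected intervals. Then $\#\mathcal K=4^l$, so the Besov norm is $O(1)$ once $m$ is large enough in terms of $l$. Each selected pair has $E(I,J)=1$. Thus $N_m(h^*,1/2)=2^l$, and

$$[h^*]_r\ge2^{-ms-1}(2^{md+l})^r=2^{lr-1}.$$

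In either case we can find functions $h_i^*$ at distinct scales, with bounded Besov norms and $[h_i^*]_r\ge4^i$. The sum $\tilde h=\sum_{i\ge1}2^{-i}h_i^*$ lies in $L_\infty\cap B^\sigma_{\rho,q}$ and has $[\tilde h]_r=\infty$.

Let $\eta\in C_c^\infty(-3,3)$ equal $1$ on $[-1,2]$. Then $(1-\eta)\tilde h$ is a Schwartz function. It satisfies (5.1) after normalization, so its value of $[\,\cdot\,]_r$ is finite. By (2.2), the bounded profile $\eta\tilde h\in B^\sigma_{\rho,q}$ is not admissible. ∎

*Remark.* An interval indicator belongs to $B^{1/\rho}_{\rho,\infty}$ for every $0<\rho<\infty$, so the theorem contains (1.1). The inclusions $B^1_{1,1}\subset BV\subset B^1_{1,\infty}\cap L_\infty$ show that all profiles of bounded variation are admissible exactly when $s\le d$.

### 5.2 Jumps on fractal sets

Let $0<\gamma<1$. Call a compact set $\Gamma\subset\mathbb R$ *$\gamma$-thin* if, for all $0<\ell\le\ell'$, its intersection with any interval of length $\ell'$ can be covered by $C(\ell'/\ell)^\gamma$ intervals of length $\ell$. This holds whenever $\gamma$ exceeds the Assouad dimension of $\Gamma$.

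Let $\Gamma_\gamma\subset[0,1]$ be the symmetric Cantor set with two pieces and ratio $2^{-1/\gamma}$. It has dimension $\gamma$ and is $\gamma$-thin. Let $h_\gamma$ equal $(-1)^n$ on the gaps removed at step $n$, and $0$ elsewhere.

**Theorem 5.2** *Put $\gamma_*=d/(d+2s)$. Let $h$ be a bounded profile that is constant on each component of the complement of a $\gamma$-thin set.*

*(i) If $\gamma<\gamma_*$, then $h$ is admissible. If $\gamma>\gamma_*$, then $\mathcal A_r(h)<\infty$ for $r=(1-\gamma)/(2\gamma)$.*

*(ii) The profile $h_\gamma$ is not admissible for $\gamma\ge\gamma_*$. Moreover, $\mathcal A_r(h_\gamma)=\infty$ whenever $(1-\gamma)/(2\gamma)<r\le s/d$.*

**Proof of Theorem 5.2.** Put $\theta=2\gamma/(1-\gamma)$, so that $\gamma<\gamma_*$ if and only if $\theta<d/s$. Let $\Gamma$ be the thin set, and normalize so that $\|h\|_\infty\le1$. Since $w$ has mean zero and decays rapidly,

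$$a_K\lesssim\big(1+\operatorname{dist}(K,\Gamma)/|K|\big)^{-M}.$$

Let $I\in\mathcal D_m$ and $R\ge1$. The number of $K\in\mathcal D_{m+l}$ inside $I$ with $\operatorname{dist}(K,\Gamma)\le R|K|$ is $O(R2^{\gamma l})$. For $R\le2^l$ this follows by covering $\Gamma\cap3I$, and for $R>2^l$ it is trivial.

Level $l$ therefore contributes $O(2^{-(1-\gamma)l})$ to the remainder. If we delete the $O(R2^{\gamma l})$ intervals $J\in\mathcal D_l$ with $\operatorname{dist}(J,\Gamma)\le R|J|$, the contribution drops to $O(2^{-(1-\gamma)l}R^{-M})$.

Do this for $l\le k$, with $R=2^{\gamma(k-l)/2}$. We delete $O(2^{\gamma k})$ intervals and leave a remainder $O(2^{-(1-\gamma)k})$. Hence $N_m(h,\tau)\lesssim\tau^{-\theta}$ uniformly in $m$, and by (2.1),

$$N(h,\delta)\lesssim\delta^{-\theta}\sum_{m:\ 2^{ms}\delta\le C}2^{m(d-s\theta)}.$$

This is $O(\delta^{-d/s})$ if $\theta<d/s$, and $O(\delta^{-\theta})$ if $\theta>d/s$. Theorem 4.1 gives (i).

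For (ii), take $h=h_\gamma$, $z\in\Gamma_\gamma$ and $j\ge0$. Within distance $2^{-j}$ of $z$ lie two gaps of consecutive generations, with lengths $\asymp2^{-j}$. Let $\vartheta$ be the difference of two rescaled copies of a fixed smooth bump, each of integral $1$, supported in these gaps. Then $|\int h\vartheta|=2$.

Both $\vartheta$ and $w$ have mean zero. For $|K|=2^{-i}$, $i\in\mathbb Z$, we therefore have

$$|K|^{1/2}|\langle\vartheta,w_K\rangle|\lesssim\begin{cases}2^{-(j-i)}(1+2^i\operatorname{dist}(z,K))^{-2},&i\le j,\\ 2^{-2(i-j)}(1+2^j\operatorname{dist}(z,K))^{-2},&i>j.\end{cases}$$

Expand $\int h\vartheta$ in wavelets and use $a_K\lesssim1$. For $C$ large, the terms with $|i-j|>C$ or $\operatorname{dist}(z,K)>C2^{-j}$ contribute at most $1$. Only $O(1)$ terms remain. So some $K$ with $|K|\asymp2^{-j}$ and $\operatorname{dist}(z,K)\lesssim2^{-j}$ has $a_K\gtrsim1$.

Let $j=m+k$, with $k$ larger than a fixed constant, and let $z$ run over a maximal $2^{-j}$-separated subset of $\Gamma_\gamma$. We obtain $\gtrsim2^{\gamma(m+k)}$ distinct intervals $K\in\mathcal D$ of this kind. Each occurs in one energy $E(I,J)$ with $I\in\mathcal D_m$ and $|J|\asymp2^{-k}$.

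By thinness, each $J$ accounts for $O(2^{\gamma m})$ of these intervals, and they all lie in $O(2^{\gamma m})$ intervals $I$. If at most $c2^{\gamma k}$ intervals $J$ are deleted, at least half of the $K$ survive. Some $I$ then contains $\gtrsim2^{\gamma k}$ survivors, and its remainder is $\gtrsim2^{-(1-\gamma)k}$. It follows that

$$N_m(h_\gamma,\tau)\gtrsim\tau^{-\theta}\qquad(0<\tau\le c),$$

uniformly in $m$.

The case $m=0$ shows that $[h_\gamma]_r=\infty$ for $r>1/\theta$. If $\theta=d/s$, each $m$ with $2^{ms}\delta\le c$ contributes at least a fixed amount to (4.1), so that sum is $\gtrsim\log(1/\delta)$ for small $\delta$. Theorem 4.1 gives (ii). ∎

*Remark.* For $\gamma=\gamma_*$, the bound $N_0(h_\gamma,\tau)\lesssim\tau^{-d/s}$ shows that the wavelet approximations of the profile converge like $n^{-s/d}$. The profile is bounded and yet not admissible, which disproves the guess made in section 1.2.

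## 6 Discussion

### 6.1 Admissible profiles as a function class

Condition (4.1) does not involve $\psi$, the nets $\Sigma_j$ or the step $b_0$. All ridgelet systems satisfying assumptions 1–3 therefore have the same admissible profiles. Conversely, admissibility is defined without wavelets, so the condition does not depend on the choice of Meyer wavelet when $h$ is bounded.

By the quasi-triangle inequality, (1.1) and the rate $n^{-s/d}$ extend to finite sums $\sum_ih_i(u_i\cdot x-b_i)g_i(x)$ with admissible profiles and arbitrary directions. The constant then depends on the number of terms.

### 6.2 Limitations

The necessity in Theorem 4.1 concerns the coefficients $\langle f,\psi_\nu\rangle$, the quantity estimated in [5]. Ridgelet frames are redundant, and we do not claim a lower bound for arbitrary $n$-term combinations of ridgelets. The criterion also concerns one ridge factor at a time. Curved singularities, and products of ridge functions in different directions, are outside its scope.
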